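\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\tr}{\intercal}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}

\title{Limits of Optimal Scenario Reduction for One-Stage Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust optimization problem usually becomes easier if its $N$ cost scenarios are replaced by $K$ representatives. Goerigk and Khosravi proposed to choose them so that the resulting approximation guarantee is as small as possible, and showed that this is NP-hard. A single scenario, found by linear programming, always comes within a factor $K$ of the best guarantee. We prove that for every fixed $K\ge2$, no polynomial-time algorithm achieves a factor $K-\varepsilon$ unless P${}={}$NP, even if it may use any constant number of scenarios. If NP has no quasi-polynomial algorithms, then even $2^{(\log N)^{1-\varepsilon}}$ scenarios do not help, and for variable $K$ the best guarantee cannot be approximated within $2^{(\log N)^{1-\varepsilon}}$. We further show that deciding whether $K$ scenarios can reach a guarantee $\alpha$ is $\ER$-complete for every fixed $K\ge 2$ and rational $\alpha>1$, and that an optimal pair of scenarios may require algebraic numbers of exponential degree. All results concern one-stage problems and reductions that do not depend on the feasible set.
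\end{abstract}

\section{Introduction}

Uncertain costs are often available as a list of past observations. In robust optimization, we then seek a solution whose largest cost over this list is small. Such problems become harder as the list grows \citep{KZ16}, which suggests shortening it first. Replacing all $N$ scenarios by their average loses at most a factor $N$ \citep{ABV09}, and averaging within groups loses at most the size of the largest group \citep{CG18}. \citet{GH19} use a linear program to find the single scenario with the best guarantee for the given data.

\citet{GK22} extend this idea to $K$ scenarios. Their bilinear model Cont finds $K$ convex combinations of the given scenarios with the best guarantee, and their mixed-integer model IP-$\mu$ does the same when each original scenario must be assigned to one representative. They prove that both are NP-hard when $K$ is part of the input, and solve Cont heuristically. They close by asking whether better guarantees are possible, and whether reductions of similar quality can be found faster.

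The approach has since been adapted to known feasible sets \citep{FGK24}, to distributionally robust problems \citep{ADLPS25}, and to the construction of budgeted uncertainty sets \citep{FGZ26}. The hardness results in this line of work concern exact solutions. They leave room for an algorithm that is nearly optimal, or that is exact when $K$ is small. We show that, under standard assumptions, neither exists.

Two other lines of research are related. In the bi-covering problem, the edges of a graph are to be covered by two small vertex sets. \citet{BGHKK17} show that the trivial factor $2$ is optimal there, assuming a strong form of the unique games conjecture. Our threshold is of the same kind, but holds for every $K$ and needs only P${}\neq{}$NP. Second, Cont resembles the search for a polytope nested between two others and for a non-negative matrix factorization. Both problems are complete for $\ER$, the class of problems that reduce to the solvability of polynomial inequalities over the reals \citep{Shi16,DHM19}. In those proofs the number of vertices grows, and factorization is in fact polynomial for every fixed inner dimension \citep{AGKM12}. For scenario reduction, two vertices turn out to be enough.

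The paper proceeds as follows. In Section~\ref{sec:prelim}, we recall the models and note that one scenario approximates them within a factor $K$. We also give a construction that separates the scenarios that may be combined from those that must be dominated. In Section~\ref{sec:approx}, we prove that the factor $K$ is optimal for every fixed $K$ unless P${}={}$NP, even with any constant number of additional scenarios. If NP has no quasi-polynomial algorithms, this extends to almost polynomially many scenarios, and to almost polynomial factors for variable $K$. In Section~\ref{sec:exact}, we show that Cont is $\ER$-complete for every fixed $K\ge 2$ and rational target $\alpha>1$. Theorem~5 of \citet{GK22} states that Cont is NP-complete, but its proof addresses only hardness. By our result, membership in NP would imply NP${}=\ER$. Open questions are collected in Section~\ref{sec:concl}.

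\section{Guarantees for Reduced Uncertainty Sets}\label{sec:prelim}

Vectors are set in bold, $[n]=\{1,\ldots,n\}$, and logarithms are binary. Let $\cU\subseteq\mathbb{Q}^n_+$ consist of $N$ scenarios, where each coordinate is positive in at least one of them. For a feasible set $\X\subseteq\R^n_+$, the robust problem is
\[ \min_{\pmb x\in\X} h_\cU(\pmb x),\qquad h_\cU(\pmb x)=\max_{\pmb c\in\cU}\pmb c^\tr\pmb x. \]
A finite set $\C\subseteq\conv(\cU)$ \emph{has guarantee} $\alpha$ if
\begin{equation}\label{eq:guar}
\forall \pmb c\in\cU\ \exists \hat{\pmb c}\in\conv(\C):\quad \pmb c\le\alpha\hat{\pmb c}.
\end{equation}
In this case $h_\C\le h_\cU\le\alpha h_\C$ on $\R^n_+$, so every optimal solution for $\C$ is an $\alpha$-approximation for $\cU$. For a given rational $\C$, the smallest such $\alpha$ can be found by linear programming.

Let $\alpha_K(\cU)$ be the best guarantee of a set with at most $K$ elements. This is the value that Cont determines. Requiring $\hat{\pmb c}\in\C$ in~\eqref{eq:guar} gives the value $\alpha^\mu_K(\cU)$ of IP-$\mu$. For $K=1$, both models are the linear program of \citet{GH19}. Every convex combination of $K$ non-negative vectors is at most $K$ times their average. Therefore,
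\begin{equation}\label{eq:trivial}
\alpha_K(\cU)\le\alpha^\mu_K(\cU)\le\alpha_1(\cU)\le K\alpha_K(\cU),
\end{equation}
and the best single scenario is a $K$-approximation for both models.

Condition~\eqref{eq:guar} is introduced as a sufficient one. A standard duality argument shows that nothing is lost by using it. Our lower bounds thus apply to every method that replaces $\cU$ by non-negative scenarios without knowing $\X$.

\begin{lemma}\label{lem:exact}
Let $\C\subseteq\R^n_+$ be any set of at most $K$ vectors and let $\rho\ge1$. Suppose that for every two-element set $\X\subseteq\R^n_+$, each optimal solution for $\C$ is a $\rho$-approximation for $\cU$. Then $\alpha_K(\cU)\le\rho$, and a set with guarantee $\rho$ can be obtained from $\C$ by linear programming.
\end{lemma}
\begin{proof}
By assumption, $h_\C(\pmb x)\le h_\C(\pmb y)$ implies $h_\cU(\pmb x)\le\rho h_\cU(\pmb y)$. Taking $\pmb y=\pmb 0$ shows that $h_\C(\pmb x)>0$ for $\pmb x\ne\pmb0$. By homogeneity, any two values of $h_\cU/h_\C$ differ by a factor of at most $\rho$. Scale $\C$ by the largest factor for which $h_\C\le h_\cU$. Then also $h_\cU\le\rho h_\C$.

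By the minimax theorem, a vector $\pmb c$ is dominated by a point in the convex hull of a finite set $\mathcal A$ if and only if $\pmb c^\tr\pmb x\le h_{\mathcal A}(\pmb x)$ for all $\pmb x\ge\pmb0$. Hence \eqref{eq:guar} holds with $\alpha=\rho$, and each element of $\C$ can be replaced by a point of $\conv(\cU)$ that dominates it. The scaling factor and these points solve linear programs.
\end{proof}

An obstacle to hardness proofs is that each scenario plays two roles: it has to be dominated, and it can be used to dominate others. We separate these roles by making copies. Let $\cS,\cD\subseteq\mathbb{Q}^{n'}_+$ be finite sets, whose elements we call \emph{supplies} and \emph{demands}. The set $\cU(\cS,\cD,R)$ has $R$ blocks of $n'$ coordinates. It contains $(\pmb s,\ldots,\pmb s)$ for each $\pmb s\in\cS$. For each $\pmb d\in\cD$ and $r\in[R]$, it also contains the scenario that equals $\pmb d$ in block $r$ and is zero elsewhere. We write $\pmb c[r]$ for block $r$ of $\pmb c$.

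\begin{lemma}\label{lem:copy}
Let $\bar{\pmb s}\in\conv(\cS)$ be strictly positive with $\pmb d\le\gamma\bar{\pmb s}$ for all $\pmb d\in\cD$, and let $R>L\gamma$. For any $\hat{\pmb c}^1,\ldots,\hat{\pmb c}^L\in\conv(\cU(\cS,\cD,R))$, there are a block $r$ and $\pmb u^1,\ldots,\pmb u^L\in\conv(\cS)$ such that for each $\ell\in[L]$,
\[ \hat{\pmb c}^\ell=(\pmb u^\ell,\ldots,\pmb u^\ell)\qquad\text{or}\qquad \hat{\pmb c}^\ell[r]<\pmb u^\ell\ \text{ in every coordinate.} \]
In particular, if $\{\hat{\pmb c}^1,\ldots,\hat{\pmb c}^L\}$ has guarantee $\alpha$, then every demand is at most $\alpha$ times a convex combination of $\pmb u^1,\ldots,\pmb u^L$.
\end{lemma}
\begin{proof}
Write $\hat{\pmb c}^\ell$ as a convex combination of scenarios. Let $\omega_{\ell r}$ be the total weight on the demands in block $r$, and let $\omega_\ell=\sum_r\omega_{\ell r}$. The supplies contribute $(1-\omega_\ell)\pmb p^\ell$ to each block, for some $\pmb p^\ell\in\conv(\cS)$. By averaging, some block $r$ satisfies $\sum_{\ell:\,\omega_\ell>0}\omega_{\ell r}/\omega_\ell\le L/R$. For this block,
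\[ \hat{\pmb c}^\ell[r]\le(1-\omega_\ell)\pmb p^\ell+\frac{L\gamma}{R}\,\omega_\ell\bar{\pmb s}. \]
Set $\pmb u^\ell=(1-\omega_\ell)\pmb p^\ell+\omega_\ell\bar{\pmb s}$. The first alternative holds if $\omega_\ell=0$, and the second otherwise. For the last claim, apply~\eqref{eq:guar} to the demands in block $r$.
\end{proof}

\section{Hardness of Approximate Scenario Reduction}\label{sec:approx}

We reduce from label cover. An instance $G$ is a bipartite multigraph with \emph{sites} $V$, \emph{points} $W$ and edges $E$. All sites have the same degree, and no point is isolated. Each site $v$ has a non-empty label set $\Sigma_v$, and the points share a label set $\Gamma$. An edge $e$ joins $v_e$ to $w_e$ and carries a map $\pi_e:\Sigma_{v_e}\to\Gamma$. A labeling $(a_v),(b_w)$ satisfies $e$ if $\pi_e(a_{v_e})=b_{w_e}$. Let $\val(G)$ be the largest fraction of edges that a labeling satisfies, and let $|G|=|E|+|\Gamma|+\sum_v|\Sigma_v|$.

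A random site is uniform, and a random point is the endpoint of a uniform edge. We write $e\sim w$ for a uniform edge at $w$. The instance is \emph{$\delta$-mixing} if
\begin{equation}\label{eq:mix}
\E_w\Big[\big(\E_{e\sim w}[m(v_e)]-\E_v[m(v)]\big)^2\Big]\le\delta\,\E_v[m(v)^2]\qquad\forall m:V\to\R.
\end{equation}
This property will prevent a reduced set from spending different scenarios on different parts of the graph. The next lemma uses standard techniques and is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:lc}
Given a 3-CNF formula of size $\nu\ge4$ and $\delta\in(0,1)$, one can construct a $\delta$-mixing instance $G$ with $\val(G)=1$ if the formula is satisfiable and $\val(G)\le\delta$ otherwise. This is possible (a) in polynomial time for every fixed $\delta$, and (b) in time $((\log\nu)/\delta)^{O(\log^7\nu)}$ in general.
\end{lemma}

The following construction is the main step. In one case, $K$ scenarios are almost $K$ times better than one. In the other, $L$ scenarios are hardly better than one.

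\begin{theorem}\label{th:gap}
Let $L\ge K\ge2$ and $1/\eta\ge10$ be integers, let $\delta=\eta^3/(10K^2L^2)$, and let $G$ be $\delta$-mixing. In time polynomial in $|G|$, $L$ and $1/\eta$, one can construct an uncertainty set $\cU$ and a number $A\ge\alpha_1(\cU)$ such that
\begin{align}
\val(G)=1\quad&\Longrightarrow\quad\alpha^\mu_K(\cU)\le\frac{A}{(1-\eta)K},\label{eq:yes}\\
\val(G)\le\delta\quad&\Longrightarrow\quad\alpha_L(\cU)\ge(1-8\eta)A.\label{eq:no}
\end{align}
\end{theorem}

We encode labels by partitions into $K$ classes, an idea from the set cover reductions of \citet{LY94} and \citet{Fei98}. Here we must also control fractional weights and convex combinations of the reduced scenarios.

\begin{proof}
\emph{Construction.} Set $B=K/\eta$ and $A=KB|V|$. Let $q$ be the smallest prime with $q\ge\max\{|\Gamma|,B\}$, and identify $\Gamma$ with a subset of $\{0,\ldots,q-1\}$. Let $\Phi$ be the family of the $q^2$ maps
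\[ \varphi:\Gamma\to[K],\qquad \varphi(b)=1+\big(((ib+j)\bmod q)\bmod K\big),\qquad 0\le i,j<q. \]
For uniform $\varphi\in\Phi$, the values $\varphi(b)$ are pairwise independent, and $\Pr[\varphi(b)=k]\le 1/K+1/q\le(1+\eta)/K$.

There is one coordinate for each $(e,\varphi)\in E\times\Phi$. For $v\in V$, $a\in\Sigma_v$ and $k\in[K]$, we create the supply
\[ s^{v,a,k}_{(e,\varphi)}=\begin{cases}1&\text{if }v_e=v\text{ and }\varphi(\pi_e(a))=k,\\0&\text{otherwise.}\end{cases} \]
For $w\in W$ and $\varphi\in\Phi$, we create a demand $\pmb d^{w,\varphi}$. It equals $B$ in the coordinates $(e,\varphi)$ with $w_e=w$, and is zero elsewhere.

For any choice of labels $a_v$, the $K|V|$ supplies $\pmb s^{v,a_v,k}$ sum to the all-ones vector $\pmb1$. Hence $\bar{\pmb s}=\pmb 1/(K|V|)$ lies in $\conv(\cS)$, and $A\bar{\pmb s}=B\pmb1$ dominates all supplies and demands. Let $\cU=\cU(\cS,\cD,LA+1)$. This set has the required size and satisfies $\alpha_1(\cU)\le A$. Lemma~\ref{lem:copy} applies with $\gamma=A$.

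\emph{Proof of \eqref{eq:yes}.} Let $(a_v),(b_w)$ satisfy all edges. For $k\in[K]$, define
\[ \pmb u^k=\frac{1-\eta}{|V|}\sum_{v\in V}\pmb s^{v,a_v,k}+\eta\bar{\pmb s}. \]
If $k=\varphi(b_w)$, then $\pmb u^k$ is at least $(1-\eta)/|V|$ on the support of $\pmb d^{w,\varphi}$. Thus $\pmb d^{w,\varphi}\le B|V|\pmb u^k/(1-\eta)$. Every supply is at most $\pmb 1=B|V|\eta\bar{\pmb s}\le B|V|\pmb u^1$. As $B|V|=A/K$, the scenarios $(\pmb u^k,\ldots,\pmb u^k)$ prove~\eqref{eq:yes}.

\emph{Proof of \eqref{eq:no}.} Suppose that $L$ scenarios have guarantee $\alpha$. Take $\pmb u^1,\ldots,\pmb u^L$ from Lemma~\ref{lem:copy} and write them as convex combinations $\pmb u^\ell=\sum\lambda_\ell(v,a,k)\pmb s^{v,a,k}$. We will find a demand and a large part of its support on which every $\pmb u^\ell$ has a small average.

Call a site $v$ \emph{heavy} if $|V|\sum_{\ell,a,k}\lambda_\ell(v,a,k)>L/\eta$, and \emph{light} otherwise. At most an $\eta$-fraction of the sites is heavy. Set $y_\ell(v,a,k)=|V|\lambda_\ell(v,a,k)$ for light $v$, and $y_\ell(v,a,k)=0$ for heavy $v$. The function $m_\ell(v)=\sum_{a,k}y_\ell(v,a,k)$ then satisfies
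\begin{equation}\label{eq:mass}
0\le m_\ell\le L/\eta,\qquad \E_v[m_\ell]\le1,\qquad\E_v[m_\ell^2]\le L/\eta.
\end{equation}
We project these weights to the points by setting
\[ P_\ell(w,b,k)=\E_{e\sim w}\Big[\sum_{a:\,\pi_e(a)=b}y_\ell(v_e,a,k)\Big],\qquad P_\ell(w,b)=\sum_{k\in[K]}P_\ell(w,b,k). \]
Let $t_\ell(w)=\sum_bP_\ell(w,b)=\E_{e\sim w}[m_\ell(v_e)]$ and $\kappa_\ell(w)=\max_bP_\ell(w,b)$.

We claim that some point $w$ has the following three properties.
\begin{enumerate}
\item[(i)] At most a $4\eta$-fraction of the edges at $w$ leads to heavy sites.
\item[(ii)] $t_\ell(w)\le1+\eta$ for all $\ell\in[L]$.
\item[(iii)] $\sum_\ell\kappa_\ell(w)\le4\delta L^2/\eta$.
\end{enumerate}
By Markov's inequality, a random point violates (i) with probability at most $1/4$. By \eqref{eq:mix}, \eqref{eq:mass} and Chebyshev's inequality, it violates (ii) with probability at most $\delta L^2/\eta^3\le1/40$.

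For (iii), fix $\ell$ and give each point $w$ a label that attains $\kappa_\ell(w)$. Let each site $v$ choose label $a$ with probability at least $(\eta/L)\sum_ky_\ell(v,a,k)$, which is possible by~\eqref{eq:mass}. The expected fraction of satisfied edges is at least $(\eta/L)\E_w[\kappa_\ell(w)]$, and it is at most $\delta$. Hence $\E_w[\sum_\ell\kappa_\ell(w)]\le\delta L^2/\eta$, and (iii) fails with probability at most $1/4$. This proves the claim.

Fix such a point $w$. For uniform $\varphi\in\Phi$, consider
\[ Z_\ell(\varphi)=\sum_{b\in\Gamma}P_\ell(w,b,\varphi(b)). \]
The summands are pairwise independent and lie in $[0,P_\ell(w,b)]$. With (ii), we obtain
\[ \E[Z_\ell]\le\frac{(1+\eta)^2}{K},\qquad \operatorname{Var}[Z_\ell]\le\sum_bP_\ell(w,b)^2\le\kappa_\ell(w)t_\ell(w)\le2\kappa_\ell(w). \]
By (iii) and Chebyshev's inequality, the probability that some $Z_\ell$ exceeds its mean by more than $\eta/K$ is at most $8\delta K^2L^2/\eta^3<1$. We can therefore fix $\varphi$ with $Z_\ell(\varphi)\le(1+4\eta)/K$ for all $\ell$.

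Let $\pmb x$ be the indicator vector of the coordinates $(e,\varphi)$ for which $w_e=w$ and $v_e$ is light. Then
\begin{equation}\label{eq:test}
(\pmb u^\ell)^\tr\pmb x=\frac{\deg(w)}{|V|}Z_\ell(\varphi)\le\frac{(1+4\eta)\deg(w)}{K|V|},\qquad (\pmb d^{w,\varphi})^\tr\pmb x\ge(1-4\eta)B\deg(w).
\end{equation}
The upper bound also holds for every convex combination of the vectors $\pmb u^\ell$. Lemma~\ref{lem:copy} now gives $\alpha\ge A(1-4\eta)/(1+4\eta)\ge(1-8\eta)A$.
\end{proof}

We state the consequences relative to $\alpha_K^\mu$. By~\eqref{eq:trivial}, they then hold for both Cont and IP-$\mu$.

\begin{theorem}\label{th:fixed}
Fix integers $L\ge K\ge2$ and $\varepsilon>0$. Unless P${}={}$NP, no polynomial-time algorithm finds, for every $\cU$, at most $L$ scenarios with guarantee $(K-\varepsilon)\alpha^\mu_K(\cU)$. In particular, unless P${}={}$NP, the best approximation ratio for Cont and for IP-$\mu$ is exactly $K$.
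\end{theorem}
\begin{proof}
Choose $\eta$ with $9\eta K<\varepsilon$, and apply Lemma~\ref{lem:lc}(a) and Theorem~\ref{th:gap} to a given formula. If it is satisfiable, the algorithm returns a set whose guarantee is less than $(1-9\eta)A/(1-\eta)\le(1-8\eta)A$. Otherwise, no such set exists. Evaluating the output by linear programming thus decides 3-SAT. The matching upper bound is~\eqref{eq:trivial}.
\end{proof}

A running time is quasi-polynomial if its logarithm is polynomial in the logarithm of the input size.

\begin{theorem}\label{th:growing}
Fix $\varepsilon\in(0,1)$ and let $g(N)=2^{(\log N)^{1-\varepsilon}}$. Unless all problems in NP can be solved in quasi-polynomial time, no quasi-polynomial algorithm solves either of the following tasks.
\begin{enumerate}
\item[(a)] For a fixed $K\ge2$ and given $\cU$, find at most $g(N)$ scenarios with guarantee $(K-\varepsilon)\alpha^\mu_K(\cU)$.
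\item[(b)] Given $\cU$ and $K$, find at most $g(N)K$ scenarios with guarantee $g(N)\alpha^\mu_K(\cU)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an integer $c$ with $(c+7)(1-\varepsilon)<c$. For a formula of size $\nu$, let $T=2^{\lceil\log\nu\rceil^c}$. For (a), take $L=T$ and $\eta$ as in the previous proof. For (b), take $K=4T$, $L=4T^2$ and $\eta=1/18$. Lemma~\ref{lem:lc}(b) and Theorem~\ref{th:gap} produce $\cU$ in time $2^{O(\log^{c+7}\nu)}$. Thus $g(N)\le T$ for large $\nu$, and the algorithm returns at most $L$ scenarios.

If the formula is satisfiable, their guarantee is below $(1-8\eta)A$. For (a) this follows as before, and for (b) the guarantee is at most $A/(4(1-\eta))<5A/9$. By~\eqref{eq:no}, we can decide 3-SAT in quasi-polynomial time.
\end{proof}

The loss in~\eqref{eq:no} is already realized by combinatorial problems. For each point $w$, append a coordinate in which all scenarios have cost $(1+4\eta)\deg(w)/(K|V|)$. This changes no guarantee. Given $L$ scenarios in $\conv(\cU)$, let $\X$ consist of two binary vectors: the vector $\pmb x$ from the proof, placed in block $r$, and the unit vector of the new coordinate for $w$. By~\eqref{eq:test}, the former is optimal for the reduced problem, while its true cost is at least $(1-8\eta)A$ times that of the latter.

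\section{Hardness of Exact Scenario Reduction}\label{sec:exact}

The guarantees in Section~\ref{sec:approx} grow with the instance. We now fix both the number of scenarios and the target guarantee.

Two cases are easy. For $K=1$, we solve a linear program. For $\alpha=1$, we repeatedly delete a scenario that is dominated by a convex combination of the others; compare \citet{FGK24}. Each remaining scenario is the unique maximizer over $\conv(\cU)$ of a strictly positive linear function, so every set with guarantee $1$ must contain it. In all other cases, the problem is as hard as solving arbitrary polynomial systems.

\begin{theorem}\label{th:er}
For every fixed integer $K\ge2$ and every fixed rational $\alpha>1$, deciding whether $\alpha_K(\cU)\le\alpha$ is $\ER$-complete.
\end{theorem}
\begin{proof}
Condition~\eqref{eq:guar} is a bilinear system in the coefficients of the convex combinations, so the problem lies in $\ER$. For hardness, consider a system in variables $y_1,\ldots,y_d\in[1/2,2]$ with equations of the types
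\begin{equation}\label{eq:etr}
y_i=1,\qquad y_i+y_j=y_k,\qquad y_iy_j=y_k.
\end{equation}
Deciding solvability is $\ER$-hard, even if all products are required to equal $1$ \citep{AAM22}.

\emph{From equations to a segment.} We use points $\pmb z=(t,\pmb y,\pmb y')$ of the polytope
\[ P_0=[0,1]\times\Big\{(\pmb y,\pmb y')\in\R^{2d}_+:\sum_{i\in[d]}(y_i+y_i')\le4d\Big\}, \]
which has $4d+2$ vertices. Let $\mathcal Q$ consist of the polyhedra
\begin{align*}
Q_0&=\{t=0,\ \pmb y'=\pmb0,\ \pmb y\in[1/2,2]^d\text{ satisfies the linear equations}\},\\
Q_1&=\{t=1,\ \pmb y'=\pmb y\},\\
Q_2&=\{2t=1,\ 2\pmb y'=\pmb y\},\\
Q_{ijk}&=\{2t=y_i,\ 2y'_j=y_k\}\qquad\text{for each equation }y_iy_j=y_k.
\end{align*}
A segment in $P_0$ that meets $Q_0$ and $Q_1$ has endpoints $(0,\pmb y,\pmb0)\in Q_0$ and $(1,\tilde{\pmb y},\tilde{\pmb y})$. It meets $Q_2$ if and only if $\tilde{\pmb y}=\pmb y$. In that case it consists of the points $(t,\pmb y,t\pmb y)$ with $t\in[0,1]$, and it meets $Q_{ijk}$ if and only if $y_iy_j=y_k$. The segments that meet all polyhedra are therefore exactly those from $(0,\pmb y,\pmb0)$ to $(1,\pmb y,\pmb y)$, where $\pmb y$ solves the system.

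\emph{From two points to $K$ points.} Append $K-2$ coordinates, which are zero on $P_0$ and on all of the above polyhedra. Let $P$ be the convex hull of $P_0$ and the $K-2$ new unit vectors, and add each of these vectors to $\mathcal Q$ as a singleton. Suppose that the convex hull of $K$ points of $P$ meets every member of $\mathcal Q$. The unit vectors are vertices of $P$, so they are among the $K$ points. The original polyhedra can only be met by combinations of points in the face $P_0$, of which there are at most two. Hence such $K$ points exist if and only if the system is solvable.

\emph{From polyhedra to scenarios.} Describe each $Q\in\mathcal Q$ by affine inequalities $g(\pmb z)\ge0$, where an equation contributes both $g$ and $-g$. Let $\theta=(\alpha-1)/(\alpha+1)$, and scale all these functions by a common positive rational so that $|g|\le\theta$ on $P$. We use one coordinate for each pair $(Q,g)$ and define the affine map $\sigma$ by
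\[ \sigma(\pmb z)_{(Q,g)}=1+g(\pmb z). \]
The supplies are the images of the vertices of $P$, so that $\conv(\cS)=\sigma(P)$. For each $Q$, the demand $\pmb d^Q$ equals $\alpha$ in the coordinates $(Q,g)$ and is zero elsewhere. Let $\gamma=\alpha/(1-\theta)$ and $\cU=\cU(\cS,\cD,\lfloor K\gamma\rfloor+1)$. Lemma~\ref{lem:copy} applies with $L=K$ and any supply as $\bar{\pmb s}$.

For $\pmb z\in P$, we have $\pmb d^Q\le\alpha\sigma(\pmb z)$ if and only if $\pmb z\in Q$. Moreover, $\alpha\sigma(\pmb z)$ dominates every supply, because $\alpha(1-\theta)=1+\theta$. So if the convex hull of $\pmb z^1,\ldots,\pmb z^K\in P$ meets every $Q$, the scenarios $(\sigma(\pmb z^k),\ldots,\sigma(\pmb z^k))$ have guarantee $\alpha$.

Conversely, let $K$ scenarios have a guarantee $\alpha'\le\alpha$. Lemma~\ref{lem:copy} yields vectors $\pmb u^k=\sigma(\pmb z^k)$ with $\pmb z^k\in P$. For each $Q$, some $\pmb z\in\conv\{\pmb z^1,\ldots,\pmb z^K\}$ satisfies $1+g(\pmb z)\ge\alpha/\alpha'\ge 1$ for all inequalities $g$ of $Q$. Thus $\pmb z\in Q$, and the system is solvable. As both $g$ and $-g$ occur for some $g$, we also get $\alpha'=\alpha$. We conclude that $\alpha_K(\cU)\ge\alpha$, with equality if and only if the system is solvable.
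\end{proof}

The models IP-$\mu$ and IP-$\lambda$ of \citet{GK22} are mixed-integer linear programs. By Theorem~\ref{th:er}, no exact formulation of this type can be constructed for Cont in polynomial time unless NP${}=\ER$, even for $K=2$. The construction also has a consequence that needs no complexity assumption.

\begin{corollary}\label{cor:degree}
For every $d\ge1$, there is a rational uncertainty set with $O(d)$ scenarios and $\alpha_2(\cU)=2$ whose optimal pair of scenarios is unique and has an entry of algebraic degree $2^d$.
\end{corollary}
\begin{proof}
Use the construction with $K=\alpha=2$, and let $\hat{\pmb c}^1,\hat{\pmb c}^2$ have guarantee $2$. As shown above, we may number them so that $\pmb u^1=\sigma(0,\pmb y,\pmb0)$ and $\pmb u^2=\sigma(1,\pmb y,\pmb y)$ for a solution $\pmb y$.

Consider the convex combination that serves $\pmb d^{Q_0}$ in block $r$. Its coefficients, applied to $\pmb z^1$ and $\pmb z^2$, give a point of $Q_0$. So it consists of $\hat{\pmb c}^1$ alone, and $\hat{\pmb c}^1[r]$ is at least $1$ in the coordinates of the equation $t=0$. There, $\pmb u^1$ equals $1$. The strict alternative in Lemma~\ref{lem:copy} is excluded, and so $\hat{\pmb c}^1=(\pmb u^1,\ldots,\pmb u^1)$. The same argument with $Q_1$ applies to $\hat{\pmb c}^2$. Hence the pair is determined by $\pmb y$.

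Now take the system $y_1=1$, $y_1+y_1=y_2$ and $y_{j+1}y_{j+1}=y_j$ for $j=2,\ldots,d+1$. Its only solution has $y_{d+2}=2^{1/2^d}$, which has degree $2^d$ by Eisenstein's criterion. The entry of $\pmb u^1$ for the inequality $y_{d+2}\ge1/2$ is a non-constant rational affine function of this number. There are $O(d)$ supplies, $O(d)$ demands, and seven blocks.
\end{proof}

\section{Conclusions}\label{sec:concl}

Allowing $K$ representative scenarios instead of one can improve the guarantee of a reduction by a factor of up to $K$. We showed that for fixed $K$, no polynomial-time method can always secure a constant part of this improvement unless P${}={}$NP. In the worst case, the single-scenario linear program is thus an optimal approximation algorithm. We also showed that the exact problem passes from linear programming at $K=1$ to $\ER$-completeness at $K=2$. These are worst-case statements, and they do not conflict with the good performance that \citet{GK22} observe on random data.

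Some questions remain. For variable $K$, inequality~\eqref{eq:trivial} and the guarantee $\lceil N/K\rceil$ of group averages give a $\lceil\sqrt N\rceil$-approximation, and we do not know whether a factor $N^{c}$ is hard to achieve for some $c>0$. Our inapproximability results also say nothing about instances whose optimal guarantee is bounded by a constant. Finally, the proofs rely on representatives that average many scenarios. They do not cover IP-$\lambda$ or the two-stage model, which select a subset of $\cU$ and can be solved by enumeration when $K$ is fixed.

\appendix
\section{Construction of Mixing Instances}\label{sec:proofs}

We prove the two parts of Lemma~\ref{lem:lc}. The first uses a direct product, similar to the fortification of \citet{Mos14}.

\begin{proof}[Proof of Lemma~\ref{lem:lc}(a)]
For fixed $\delta$, the PCP theorem and parallel repetition give a polynomial-time reduction from 3-SAT to label cover instances with sites of equal degree and value either $1$ or at most $\delta$ \citep{ALMSS98,Raz98,Fei98}. Let $G_0$ be such an instance, and let $t=\lceil1/\delta\rceil$.

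The sites of $G$ are the $t$-tuples $(v_1,\ldots,v_t)$ of sites of $G_0$, and their labels are tuples of labels. The points are unchanged. For each $i\in[t]$ and each edge $e$ at $v_i$, we join the tuple to $w_e$ and apply $\pi_e$ to its $i$th label. A labeling that satisfies all edges of $G_0$ gives one for $G$. Conversely, fixing $i$ and all sites except $v_i$ turns a labeling of $G$ into one of $G_0$. By averaging, $\val(G)\le\val(G_0)$.

Given a function $m$ on tuples, let $m_i(v)=\E[m\mid v_i=v]-\E[m]$. The functions $m_i(v_i)$ are orthogonal projections of $m$ onto pairwise orthogonal subspaces, so $\sum_i\E[m_i^2]\le\E[m^2]$. The difference inside~\eqref{eq:mix} equals $\frac1t\sum_i\E_{e\sim w}[m_i(v_e)]$, where $e$ ranges over edges of $G_0$. By Jensen's inequality, its mean square is at most $\frac1t\sum_i\E[m_i^2]\le\delta\E[m^2]$.
\end{proof}

The second part follows the algebraic approach of \citet{BFL91}, \citet{AS03} and \citet{BS08}. Label cover instances with a related mixing property were obtained from low-degree tests by \citet{HK04}. We use the following case of Theorem~1.5 of \citet{HKSS23}. Degrees are total degrees.

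\begin{theorem}[Low-degree test]\label{th:ldt}
There is a constant $c_0>0$ with the following property. Let $(D/q)^{c_0}<\varepsilon<1/2$ and $f:\F_q^{k}\to\F_q$, and assign to each line in $\F_q^k$ a univariate polynomial of degree at most $D$. Suppose that at a random point of a random line, this polynomial agrees with $f$ with probability at least $2\varepsilon$. Then some polynomial of degree at most $D$ agrees with $f$ on at least an $\varepsilon$-fraction of $\F_q^k$.
\end{theorem}

We also use that a non-zero polynomial of degree at most $D$ vanishes on at most a $D/q$-fraction of all points.

\begin{proof}[Proof of Lemma~\ref{lem:lc}(b)]
\emph{Construction.} Index the variables by $\{0,1\}^h$, where $h=\lceil\log\nu\rceil$. Set $M=3h+3$, $D=3M$ and $\varepsilon=\delta/4$. Let $q$ be the smallest prime with $q\ge20D/\varepsilon^2$ and $(D/q)^{c_0}<\varepsilon$. Then $q=(D/\delta)^{O(1)}$. We write $\F=\F_q$.

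Split $\pmb\xi\in\F^M$ as $(\pmb\xi^1,\pmb\xi^2,\pmb\xi^3,\beta_1,\beta_2,\beta_3)$ with $\pmb\xi^i\in\F^h$. A binary $\pmb\xi$ encodes the clause stating that, for some $i\in[3]$, variable $\pmb\xi^i$ has value $\beta_i$. Let $\psi$ be the multilinear polynomial that is $1$ on the clauses of the formula and $0$ on all other binary vectors.

The points are $W=\F^{M+1}$, with $\Gamma=\F$. A site is a triple $v=(\pmb\xi,\pmb z,\pmb z')\in\F^M\times W\times W$. It defines the linear map $\iota_v:\F^7\to W$,
\[ \iota_v(\pmb\theta)=\sum_{i\in[3]}\theta_i(0,\pmb\xi^i,\pmb0)+\theta_4(0,\pmb\xi)+\theta_5(1,\pmb0)+\theta_6\pmb z+\theta_7\pmb z'. \]
Its labels are the polynomials $a$ in seven variables of degree at most $D$ with
\begin{equation}\label{eq:check}
\psi(\pmb\xi)\prod_{i\in[3]}\big(a(\pmb e_i)-\beta_i\big)=\sum_{j\in[M]}\xi_j(\xi_j-1)\,a(\pmb e_4+j\pmb e_5),
\end{equation}
where $\pmb e_i$ are the unit vectors. The polynomial $\beta_1\theta_1$ is always a label. For each $\pmb\theta$ with $(\theta_6,\theta_7)\ne\pmb0$, an edge joins $v$ to $\iota_v(\pmb\theta)$ and maps $a$ to $a(\pmb\theta)$. A random point is then uniform in $W$. The construction takes time $q^{O(D^7)}$, as required.

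\emph{Mixing.} Let $\|\cdot\|$ denote the root mean square. For $g:W\to\R$ with mean zero, let $\bar g(v)$ be the average of $g(w_e)$ over the edges at $v$. If $(\theta_6,\theta_7)$ and $(\theta_6',\theta_7')$ are linearly independent, then $\iota_v(\pmb\theta)$ and $\iota_v(\pmb\theta')$ are independent and uniform for random $v$. Two random non-zero pairs are linearly dependent with probability $1/(q+1)$. Hence $\|\bar g\|^2\le\|g\|^2/q$. For $g(w)=\E_{e\sim w}[m(v_e)]-\E[m]$, we get
\[ \|g\|^2=\E_v[m(v)\bar g(v)]\le\|m\|\,\|g\|/\sqrt q. \]
As $1/q\le\delta$, this implies~\eqref{eq:mix}.

\emph{Satisfiable formulas.} Let $\chi$ be the multilinear extension of a satisfying assignment. The polynomial $\psi(\pmb\xi)\prod_i(\chi(\pmb\xi^i)-\beta_i)$ has degree at most $2M$ and vanishes on $\{0,1\}^M$. Dividing it by the polynomials $\xi_j(\xi_j-1)$ leaves a multilinear remainder, which must be zero. It therefore equals $\sum_j\xi_j(\xi_j-1)H_j(\pmb\xi)$ with $\deg H_j\le2M$. Interpolation gives a polynomial $H$ on $W$ of degree at most $D$ with $H(0,\pmb\xi)=\chi(\pmb\xi^1)$ and $H(j,\pmb\xi)=H_j(\pmb\xi)$ for $j\in[M]$. The labels $H\circ\iota_v$ obey~\eqref{eq:check}, and together with the point labels $H(w)$ they satisfy all edges.

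\emph{Unsatisfiable formulas.} Fix site labels $a_v$ and point labels $f:W\to\F$. Let $\mathcal H$ be the set of polynomials of degree at most $D$ that agree with $f$ on at least an $\varepsilon/2$-fraction of $W$. We have $|\mathcal H|\le4/\varepsilon$. Otherwise, the agreement sets of $t=\lceil4/\varepsilon\rceil\le5/\varepsilon$ of them would cover a fraction of at least $t\varepsilon/2-t^2D/(2q)>1$.

Let $f'(w)=w_1^{D+1}$ if $f(w)=H(w)$ for some $H\in\mathcal H$, and $f'(w)=f(w)$ otherwise. Every polynomial of degree at most $D$ agrees with $f'$ on a fraction of at most $\varepsilon/2+(D+1)/q<\varepsilon$. By Theorem~\ref{th:ldt}, the best polynomials on lines agree with $f'$ with probability less than $2\varepsilon$.

Choose $v$, $\pmb\theta,\pmb\theta'\in\F^7$ and $s\in\F$ uniformly and independently. With probability at least $1-3/q$, the pairs $(\theta_6,\theta_7)$ and $(\theta'_6,\theta'_7)$ are linearly independent and $\iota_v(\pmb\theta')\ne\pmb0$. Conditioned on this event, $s\mapsto\iota_v(\pmb\theta+s\pmb\theta')$ parametrizes a uniform line, on which $a_v(\pmb\theta+s\pmb\theta')$ has degree at most $D$. As $\pmb\theta+s\pmb\theta'$ is uniform and independent of $v$, it follows that
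\begin{equation}\label{eq:outside}
\Pr_{v,\pmb\theta}\big[a_v(\pmb\theta)=f'(\iota_v(\pmb\theta))\big]\le2\varepsilon+3/q.
\end{equation}

Now let $H\in\mathcal H$. Substituting $a=H\circ\iota_v$ into~\eqref{eq:check} gives a polynomial equation in $\pmb\xi$ alone, of degree at most $4D$. It is not an identity. Otherwise, giving each variable $\pmb y\in\{0,1\}^h$ the value $H(0,\pmb y,\pmb0)$ if this is binary, and $0$ if not, would satisfy every clause. Thus $a_v\ne H\circ\iota_v$ for all but a $4D/q$-fraction of the sites, and
\begin{equation}\label{eq:inside}
\Pr_{v,\pmb\theta}\big[a_v(\pmb\theta)=H(\iota_v(\pmb\theta))\big]\le5D/q.
\end{equation}
Every satisfied edge is counted in~\eqref{eq:outside}, or in~\eqref{eq:inside} for some $H\in\mathcal H$. Conditioning on $(\theta_6,\theta_7)\neq\pmb0$ changes the probability of any event by at most $1/q$. Therefore,
\[ \val(G)\le2\varepsilon+\frac4q+\frac{20D}{\varepsilon q}\le4\varepsilon=\delta.\qedhere \]
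\end{proof}

\end{document}
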